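\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Imax}{I_{\mathrm{max}}}
\newcommand{\IW}{I_{\mathrm{W}}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{A short proof of the asymptotic optimality of codebooks from
vectorial dual-bent functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Codebooks whose cross-correlation amplitudes are close to the Welch bound are
useful in communications and compressed sensing. Wei, Wang, Fu and Yin recently
obtained such codebooks from vectorial dual-bent functions. In this paper, we
give a short self-contained proof of their main theorem, including the
distribution of the amplitudes, using only linearity, a parity count and
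Parseval's identity. The proof needs no case analysis and also settles their
first open problem. The same method proves their next seven theorems. We show
that their last two theorems are false as stated, and we give asymptotically
optimal codebooks of the same sizes to replace them.
\end{abstract}

\section{Introduction}

An $(N,K)$ codebook is a set $\C$ of $N$ unit row vectors in $\mathbb{C}^K$.
When these vectors are assigned to the users of a communication system, the
worst interference is measured by the maximum cross-correlation amplitude
\[
\Imax(\C)=\max_{\mathbf{c}\ne\mathbf{d}\in\C}|\mathbf{c}\mathbf{d}^H|.
\]
For $N\ge K$, Welch \cite{Welch} proved that
\[
\Imax(\C)\ge \IW=\sqrt{\frac{N-K}{(N-1)K}}.
\]
A family of codebooks is called asymptotically optimal if $\Imax/\IW\to1$ as
$K\to\infty$.

Many good codebooks arise by restricting the characters of an abelian group to
a subset. Difference sets attain the Welch bound \cite{Xia}, almost difference
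sets and product sets come close to it \cite{DingFeng,HuWu}, and partial
difference sets give at most two amplitudes \cite{Casazza}. Perfect nonlinear
functions and relative difference sets give unions of orthonormal bases
\cite{DingYin,GodsilRoy}. Generic constructions from functions and from linear
codes are studied in \cite{HXHJ,XieHeng}. Vectorial dual-bent functions,
introduced in \cite{CMP}, were related to partial difference sets in
\cite{WangFu,WFW} and applied to codebooks in \cite{HWL}. Building on this
work, Wei, Wang, Fu and Yin \cite{WWFY} stated ten theorems on five
constructions. We regard the first, on the preimage of an arbitrary set of
suitable size, as their main theorem. Its proof, the only one we know, quotes
the character sums and the sizes of the preimage sets from earlier papers. It
then estimates $\Imax/\IW$ in four cases, minimizing a quadratic function in
each.

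In this paper, we prove that theorem directly from the definitions. The
character sums follow by extending the definition of a dual-bent function
linearly, and the sizes follow from a parity count. The four cases are replaced
by one observation: $\IW$ is the root mean square of the amplitudes, so it lies
between the two values that they take. The whole proof consists of
Lemmas~\ref{Le1} and~\ref{Le2} and the two paragraphs after
Theorem~\ref{Th1}. The character sums themselves are known
\cite{WangFu,WFW,HWL}, and the mean-square interpretation of $\IW$ is classical
\cite{Massey}. Our contribution is the shorter argument and its consequences.

We also treat the other nine theorems. Our Theorems 1--8 contain Theorems 1--8
of \cite{WWFY}, with the same numbering and with the full distributions.
Proposition~\ref{Pr1} disproves Theorems 9 and 10 of \cite{WWFY}, and our
Theorem~\ref{Th9} replaces them. Table~\ref{Ta1} lists the parameters.

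Section II fixes the notation, and Section III proves three lemmas on
vectorial dual-bent functions. Section IV proves the main theorem and the other
results based on additive characters. Section V deals with the constructions
that also use multiplicative characters, and Section VI concludes.

\begin{table}[h]
\centering
\caption{Parameters, where $q=p^m$, $v=p^n$, $\omega=\varepsilon\sqrt v$,
$\rho=|I|/q$ and $L=(q-1)(v-\omega)/q$}\label{Ta1}
\renewcommand\arraystretch{1.3}
\begin{tabular}{|c|c|c|c|}\hline
$N$&$K$&$\Imax$&Result\\\hline
$v$&$\rho(v-\omega)+\omega\delta_I(0)$&$\sqrt v\max\{\rho,1-\rho\}/K$&Theorem \ref{Th1}\\\hline
$q^3$, $q\equiv1\pmod4$&$(q^3\pm1)/2$&$(q+1)(\sqrt q+1)/(2K)$&Theorem \ref{Th2}\\\hline
$q^3$, $q\equiv3\pmod4$&$(q^3\pm1)/2$&$(q+1)\sqrt{q+1}/(2K)$&Theorem \ref{Th2}\\\hline
$q^4$&$(q^4\pm1)/2$&$(q+1)^2/(2K)$&Theorem \ref{Th3}\\\hline
$(q+1)v$&$v$&$1/\sqrt v$&Theorem \ref{Th4}\\\hline
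$q^3+K$&$(q-1)(q-\varepsilon)$&$(q+1)/K$&Theorem \ref{Th5}\\\hline
$q^3/p+K$&$q^2-q$&$1/(q-1)$&Theorem \ref{Th6}\\\hline
$qv$&$v$&$\sqrt v/L$&Theorem \ref{Th7}\\\hline
$(q-1)v+L$&$L$&$\sqrt v/L$&Theorem \ref{Th8}\\\hline
$q^2v$ or $(q^2-q+1)v$&$qv$&$1/\sqrt{qv}$&Theorem \ref{Th9}\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notations}
\begin{itemize}
\item $p$ is an odd prime, $n$ is even, $1\le m\le n/2$, $q=p^m$, $v=p^n$ and
$\zeta_p=e^{2\pi\sqrt{-1}/p}$.
\item $V$ is an $n$-dimensional vector space over $\F_p$ with a non-degenerate
inner product $\langle\cdot,\cdot\rangle$, and $\mathrm{Tr}$ is the trace from
$\F_q$ to $\F_p$.
\item $\delta_I$ is the indicator function of a set $I$, and
$D_{F,I}=F^{-1}(I)$. For $I=\{i\}$ we write $\delta_i$ and $D_{F,i}$.
\item $\mu(h)=q^{-1}\sum_{t\in\F_q}h(t)$ is the mean of a function
$h:\F_q\to\mathbb{C}$.
\item $SQ$ and $NSQ$ are the squares and the nonsquares of $\F_q^*$, and
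$\mathcal{E}_K$ is the standard basis of $\mathbb{C}^K$.
\item The \emph{distribution} of a codebook is the multiset of the amplitudes
$|\mathbf{c}\mathbf{d}^H|$ over ordered pairs $\mathbf{c}\ne\mathbf{d}$. We
write multisets as formal sums, in which $k[x]$ means that $x$ occurs $k$
times, and we multiply them by the rule $[x][y]=[xy]$.
\end{itemize}
Codewords are listed by their parameters. They are distinct whenever all
amplitudes are less than $1$. This is checked in the proof of
Theorem~\ref{Th1}, and in the other theorems it can be read off from $\Imax$.
In Theorems~\ref{Th2}--\ref{Th9}, asymptotic optimality refers to
$q\to\infty$, which covers both $p\to\infty$ and $m\to\infty$.

\subsection{Characters and character sums over finite fields}
The additive characters of $V$ and $\F_q$ are
$\chi_a(x)=\zeta_p^{\langle a,x\rangle}$ and
$\lambda_c(t)=\zeta_p^{\mathrm{Tr}(ct)}$. They form orthogonal bases of the
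spaces of complex functions on these groups. Hence the Fourier transform
$\widehat f(a)=\sum_{x\in V}f(x)\chi_a(x)$ satisfies
\begin{equation}\label{fourier}
\sum_{a\in V}\widehat f(a)=vf(0),\qquad
\sum_{a\in V}|\widehat f(a)|^2=v\sum_{x\in V}|f(x)|^2.
\end{equation}
The second formula is Parseval's identity. The transform on $\F_q$ is defined
in the same way.

Let $\varphi_1$ generate the character group of $\F_q^*$. Put
$\varphi_j=\varphi_1^j$ for $0\le j\le q-2$, and let
$\eta=\varphi_{(q-1)/2}$. As in \cite{WWFY}, we set $\varphi_0(0)=1$ and
$\varphi_j(0)=0$ for $j\ne0$. For nontrivial $\varphi$, the Gaussian sum
$G(\varphi)=\sum_{t\ne0}\varphi(t)\lambda_1(t)$ satisfies
\cite[Chapter 5]{Lidl}
\begin{equation}\label{gauss}
\sum_{c\ne0}\overline{\varphi}(c)\lambda_c=G(\overline\varphi)\varphi,\qquad
|G(\varphi)|=\sqrt q,\qquad G(\eta)^2=(-1)^{(q-1)/2}q.
\end{equation}
These facts are not needed for the main theorem.

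\subsection{Vectorial dual-bent functions}
Since $n$ is even, a function $f:V\to\F_p$ is \emph{weakly regular bent}, with
sign $\varepsilon=\pm1$ and \emph{dual} $f^*:V\to\F_p$, if
$\sum_x\zeta_p^{f(x)-\langle a,x\rangle}=\varepsilon\sqrt v\,\zeta_p^{f^*(a)}$
for all $a\in V$. It is \emph{regular} if $\varepsilon=1$. The class
$\mathscr{F}$ of vectorial dual-bent functions in \cite{WWFY} consists of the
maps $F:V\to\F_q$ with the following properties.
\begin{itemize}
\item $F(0)=0$ and $F(-x)=F(x)$ for all $x$.
\item The components $\mathrm{Tr}(cF)$, $c\ne0$, are weakly regular bent with a
common sign $\varepsilon$.
\item There is a map $F^*:V\to\F_q$ such that the dual of $\mathrm{Tr}(cF)$ is
$\mathrm{Tr}(\sigma(c)F^*)$, where $\sigma(c)=c^{1-d}$ and $\gcd(d-1,q-1)=1$.
\end{itemize}
Thus $\sigma$ is an automorphism of $\F_q^*$. The hypothesis
$(F_\alpha)^*=(F^*)_\alpha$ of \cite{WWFY} is the case $\sigma=\id$. Put
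$\omega=\varepsilon\sqrt v$. After replacing $x$ by $-x$, the definition reads
\begin{equation}\label{def}
\widehat{\lambda_c\circ F}(a)=\omega\,\lambda_{\sigma(c)}(F^*(a))
\qquad(c\in\F_q^*,\ a\in V).
\end{equation}
From now on, $F$ belongs to $\mathscr{F}$.

\section{Some results on vectorial dual-bent functions}

Define a linear map $U$ on the functions $\F_q\to\mathbb{C}$ by $U\lambda_0=0$
and $U\lambda_c=\lambda_{\sigma(c)}$ for $c\ne0$. If $\sigma=\id$, then simply
$Uh=h-\mu(h)$. For every $\sigma$ we have $U\delta_0=\delta_0-1/q$, because
$\delta_0=q^{-1}\sum_c\lambda_c$.

\begin{lemma}\label{Le1}
For all $h:\F_q\to\mathbb{C}$ and $a\in V$,
\[
\widehat{h\circ F}(a)=v\mu(h)\delta_0(a)+\omega\,(Uh)(F^*(a)).
\]
\end{lemma}
\begin{proof}
Both sides are linear in $h$. They agree for $h=\lambda_0$ by orthogonality,
and for the other $\lambda_c$ by \eqref{def}.
\end{proof}

\begin{lemma}\label{Le2}
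We have $F^*(0)=0$ and, for every $I\subseteq\F_q$,
\[
|D_{F,I}|=|D_{F^*,I}|=\frac{|I|}{q}(v-\omega)+\omega\delta_I(0).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{Le1} with $h=\delta_0$ and $a=0$ gives
$|D_{F,0}|=\frac{\omega}{q}(\omega-1)+\omega\delta_0(F^*(0))$. The left side is
odd, since $0\in D_{F,0}$ and the other elements come in pairs $\pm x$. The
first term on the right is an even integer. Hence $F^*(0)=0$.

Now set $a=0$ in \eqref{def}, and also sum \eqref{def} over $a$ using
\eqref{fourier}. For $H=F$ and $H=F^*$ respectively, this gives
$\sum_x\lambda_c(H(x))=\omega$ for all $c\ne0$. So the identity
$\sum_xh(H(x))=(v-\omega)\mu(h)+\omega h(0)$ holds for every additive character
$h$, and by linearity for $h=\delta_I$.
\end{proof}

The remainder of this section is used only after Theorem~\ref{Th1}. Let
$T=|D_{F,0}|=|D_{F^*,0}|$ and $L=v-T$. Since $\sqrt v\ge q$, Lemma~\ref{Le2}
gives
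\begin{equation}\label{L}
L=\frac{q-1}{q}(v-\omega)\ge\frac{(q-1)^2}{q}\sqrt v>\sqrt v,
\qquad L/v\to1\ \text{ as }q\to\infty.
\end{equation}

\begin{lemma}\label{Le3}
If $\varphi$ is a nontrivial multiplicative character, then
$|U\varphi|=1-\delta_0$. Moreover, $U\eta=\eta$.
\end{lemma}
\begin{proof}
Let $\psi$ be the nontrivial character $\varphi\circ\sigma^{-1}$. Applying $U$
to the first identity in \eqref{gauss} gives
$G(\overline\varphi)U\varphi=G(\overline\psi)\psi$, and the two Gaussian sums
have the same modulus. If $\varphi=\eta$, then $\psi$ has order $2$, so
$\psi=\eta$.
\end{proof}

\begin{remark}
For $\sigma=\id$ and $h=\delta_I$, Lemma~\ref{Le1} is the formula in
\cite[Lemma 1]{WFW}. Character sums over preimage sets are studied in
\cite{WangFu}, and the case where $h$ is a multiplicative character in
\cite{HWL}. Lemma~\ref{Le2} is also known; see \cite[Lemmas 5 and 6]{WWFY}. The
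three proofs above take the place of Lemmas 5--10 of \cite{WWFY}.
\end{remark}

\section{Codebooks based on additive characters}

\subsection{The first construction of codebooks}
For $D\subseteq V$ with $|D|=K$, let
\[
\C_D=\{\mathbf{c}_a=K^{-1/2}(\chi_a(x))_{x\in D}:a\in V\}.
\]
Then $\mathbf{c}_{a+b}\mathbf{c}_b^H=\widehat{\delta_D}(a)/K$, so each $a\ne0$
accounts for $v$ ordered pairs.

\begin{theorem}\label{Th1}
Let $\sigma=\id$, and let $I\subseteq\F_q$ with $2\le|I|\le q-2$. Put
$\rho=|I|/q$ and $D=D_{F,I}$. Then $\C_D$ is a $(v,K)$ codebook with
$K=\rho(v-\omega)+\omega\delta_I(0)$, and for $a\ne b$,
\[
|\mathbf{c}_a\mathbf{c}_b^H|=\begin{cases}
\sqrt v\,(1-\rho)/K,& v\,(K-\delta_I(0))\ \text{times},\\
\sqrt v\,\rho/K,& v\,(v-1-K+\delta_I(0))\ \text{times}.
\end{cases}
\]
Furthermore,
\[
\Imax(\C_D)=\frac{\sqrt v}{K}\max\{\rho,1-\rho\},\qquad
1\le\frac{\Imax(\C_D)}{\IW}\le\frac{\max\{\rho,1-\rho\}}{\min\{\rho,1-\rho\}}.
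\]
In particular, all this applies when
$\frac{p^m-p^s}{2}\le|I|\le\frac{p^m+p^s}{2}$ with $1\le s<m$. Then
\[
\frac{\Imax(\C_D)}{\IW}\le\frac{p^{m-s}+1}{p^{m-s}-1},
\]
so $\C_D$ is asymptotically optimal as $p\to\infty$ or $m-s\to\infty$.
\end{theorem}
\begin{proof}
Lemma~\ref{Le2} gives $K$, and Lemma~\ref{Le1} with $h=\delta_I$ gives
\[
\widehat{\delta_D}(a)=\omega\bigl(\delta_I(F^*(a))-\rho\bigr)\qquad(a\ne0).
\]
The codewords are distinct, since
$K-\widehat{\delta_D}(a)\ge\rho v-\sqrt v\ge(|I|-1)\sqrt v>0$. By
Lemma~\ref{Le2}, exactly $K-\delta_I(0)$ nonzero vectors $a$ have
$F^*(a)\in I$, which gives the distribution. Both amplitudes occur: $I$ and its
complement each contain a nonzero element, and by Lemma~\ref{Le2} every nonzero
element is $F^*(a)$ for some $a\ne0$.

By Parseval's identity, $\sum_{a\ne0}|\widehat{\delta_D}(a)|^2=vK-K^2$. Hence
the mean of the squared amplitudes is
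\begin{equation}\label{rms}
\frac{vK-K^2}{(v-1)K^2}=\IW^2 .
\end{equation}
So $\IW$ lies between the two amplitudes, and $\Imax/\IW$ is at most their
ratio. In the stated range, both $|I|$ and $q-|I|$ lie between
$\frac{p^m-p^s}{2}\ge3$ and $\frac{p^m+p^s}{2}$, which gives the last
assertion.
\end{proof}

\begin{remark}\label{Re2}
The first open problem of \cite{WWFY} asks which other sizes of $I$ give
asymptotically optimal codebooks. For $2\le|I|\le q-2$, we have
$\Imax/\IW\to1$ if and only if $|I|/q\to1/2$.

Sufficiency is in Theorem~\ref{Th1}. For necessity, put
$r=\min\{\rho,1-\rho\}/\max\{\rho,1-\rho\}$. The smaller amplitude occurs when
$F^*(a)$ lies in the larger of $I$ and its complement, and that set has at
least $(q-1)/2$ nonzero elements. By Lemma~\ref{Le2}, the proportion of such
$a$ among the nonzero vectors is at least
\[
\frac{q-1}{2q}\cdot\frac{v-\omega}{v-1}
=\frac{q-1}{2q}\cdot\frac{\omega}{\omega+1}\ge\frac13\cdot\frac34=\frac14 .
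\]
So \eqref{rms} gives $(\IW/\Imax)^2\le(3+r^2)/4$, and optimality forces
$r\to1$.

For example, as $p\to\infty$ the size $|I|=\lfloor q/2+q/\sqrt p\rfloor$ lies
outside all the ranges in \cite{WWFY} and still gives asymptotically optimal
codebooks.
\end{remark}

The next two theorems apply the same construction to a product of two spaces.
Let $\kappa=\eta-\delta_0$, which is $1$ on $SQ$ and $-1$ elsewhere, and put
\[
A=[1]+\tfrac{q^2-1}{2}\bigl([q+1]+[q-1]\bigr),\qquad
B=[1]+\tfrac{q-1}{2}\bigl([\beta_+]+[\beta_-]\bigr).
\]
Here $\beta_\pm=\sqrt q\pm1$ if $q\equiv1\pmod4$, and $\beta_\pm=\sqrt{q+1}$ if
$q\equiv3\pmod4$.

\begin{theorem}\label{Th2}
Let $n=2m$ and $\varepsilon=-1$. For either fixed sign, let
$D=\{(x,y)\in V\times\F_q:\kappa(F(x))\kappa(y)=\pm1\}$. Then $\C_D$ is an
asymptotically optimal $(q^3,K)$ codebook with $K=(q^3\pm1)/2$ and
$\Imax=(q+1)\beta_+/(2K)$. Its distribution is
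$q^3\,[\frac1{2K}]\,(AB-[1])$.
\end{theorem}

\begin{theorem}\label{Th3}
Let $n=2m$, and let $F,H\in\mathscr{F}$ both have sign $-1$. For either fixed
sign, let $D=\{(x,y)\in V\times V:\kappa(F(x))\kappa(H(y))=\pm1\}$. Then $\C_D$
is an asymptotically optimal $(q^4,K)$ codebook with $K=(q^4\pm1)/2$ and
$\Imax=(q+1)^2/(2K)$. Its distribution is $q^4\,[\frac1{2K}]\,(A^2-[1])$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{Th2} and \ref{Th3}]
Here $\omega=-q$. By Lemma~\ref{Le2}, $F^*$ vanishes only at $0$ and takes each
nonzero value $q+1$ times. Since $\mu(\kappa)=-1/q$ and $U\kappa=\kappa+1/q$ by
Lemma~\ref{Le3}, Lemma~\ref{Le1} and \eqref{gauss} give, for all $a$ and $b$,
\[
\widehat{\kappa\circ F}(a)=-q\,\eta(F^*(a))-1,\qquad
\widehat\kappa(b)=G(\eta)\eta(b)-1.
\]
Both transforms equal $-1$ at $0$, and their moduli form the multisets $A$ and
$B$. The first formula also holds with $H$ in place of $F$.

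Let $u=\kappa\circ F$, and let $w=\kappa$ in Theorem~\ref{Th2} and
$w=\kappa\circ H$ in Theorem~\ref{Th3}. Let $N$ be the size of the product
space. Then $\delta_D(x,y)=(1\pm u(x)w(y))/2$. Therefore $K=(N\pm1)/2$, and
$\widehat{\delta_D}(a,b)=\pm\widehat u(a)\widehat w(b)/2$ for $(a,b)\ne(0,0)$.
This gives the distributions and $\Imax$. Finally, $4K(N-K)=N^2-1$, so
$2K\IW=\sqrt{N+1}$, while $2K\Imax/\sqrt N\to1$.
\end{proof}

\begin{remark}
These four sets are $D_2,\dots,D_5$ of \cite{WWFY}, and expanding the products
gives the lists of amplitudes stated there. Multiplying sign functions is the
classical way to compose Hadamard difference sets \cite{Menon}. Product sets
were used for codebooks in \cite{HuWu}.
\end{remark}

\subsection{The second construction of codebooks}
We use a form of the construction that also covers the third one. Let
$D\subseteq V$ with $|D|=K$, and let $\mathcal{G}$ be a set of functions
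$\F_q\to\mathbb{C}$. The codebook $\C(D,\mathcal{G})$ consists of
$\mathcal{E}_K$ and the normalizations of the vectors
\[
\bigl(g(F(x))\chi_a(x)\bigr)_{x\in D},\qquad g\in\mathcal{G},\ a\in V.
\]
Put $R(h,a)=\sum_{x\in D}h(F(x))\chi_a(x)$. Let $\Delta$ be the multiset of the
numbers $|R(g\overline{g'},a)|$, taken over $g,g'\in\mathcal{G}$ and $a\in V$
with $g\ne g'$ or $a\ne0$. If $|g\circ F|=1$ on $D$ for all $g\in\mathcal{G}$,
then the distribution is
\begin{equation}\label{dist}
K(K-1)[0]+2Kv|\mathcal{G}|\,[K^{-1/2}]+v\,[K^{-1}]\,\Delta .
\end{equation}
The three terms count the pairs with two, one and no members in
$\mathcal{E}_K$. So it is enough to state $\Delta$. Also, since
$K\IW^2\ge1-K/N$, every family of codebooks satisfies
\begin{equation}\label{crit}
K/N\to0\ \text{ and }\ K\Imax^2\to1\quad\Longrightarrow\quad\Imax/\IW\to1 .
\end{equation}

In this subsection $\mathcal{G}=\mathcal{G}_S=\{\lambda_c:c\in S\}$ for an
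additive subgroup $S$ of $\F_q$. Then
$\Delta=|S|\sum[\,|R(\lambda_c,a)|\,]$, where the sum is over the nonzero pairs
$(c,a)\in S\times V$.

\begin{theorem}\label{Th4}
$\C(V,\mathcal{G}_{\F_q})$ is an asymptotically optimal $((q+1)v,v)$ codebook
with $\Imax=v^{-1/2}$ and $\Delta=q(v-1)[0]+q(q-1)v[\sqrt v]$.
\end{theorem}
\begin{proof}
We have $R(\lambda_0,a)=0$ for $a\ne0$, and $|R(\lambda_c,a)|=\sqrt v$ for
$c\ne0$ by \eqref{def}. Apply \eqref{dist} and \eqref{crit}.
\end{proof}

\begin{remark}
This is the standard construction of mutually unbiased bases from a perfect
nonlinear function, with its standard proof; see \cite{DingYin,GodsilRoy} and
\cite[Theorem 3.2]{HXHJ}.
\end{remark}

\begin{theorem}\label{Th5}
Let $n=2m$, $m>1$ and $D=V\setminus D_{F,0}$. Then $\C(D,\mathcal{G}_{\F_q})$
is an asymptotically optimal $(q^3+K,K)$ codebook with $K=(q-1)(q-\varepsilon)$
and $\Imax=(q+1)/K$. With $T-1=(1+\varepsilon)(q-1)$,
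\begin{align*}
\Delta/q={}&(T-1)[q-1]+K[1]+(q-1)\bigl([q-\varepsilon]+(T-1)[1]\bigr)\\
&+K\Bigl(\bigl(\tfrac qp-1\bigr)[q+1]
+\tfrac qp\sum_{j=1}^{p-1}\bigl[\,|q\zeta_p^j+1|\,\bigr]\Bigr).
\end{align*}
\end{theorem}
\begin{proof}
Here $\omega=\varepsilon q$. Lemma~\ref{Le2} gives $K$ and $T$, and shows that
$F^*$ takes each nonzero value $q-\varepsilon$ times. Write $t=F^*(a)$.
Lemma~\ref{Le1} with $h=\lambda_c-\delta_0$ gives
\[
\varepsilon R(\lambda_c,a)=\begin{cases}
1-q\delta_0(t),&c=0,\ a\ne0,\\
1-\varepsilon q\delta_0(a),&c\ne0,\ t=0,\\
1+q\lambda_{\sigma(c)}(t),&c\ne0,\ t\ne0.
\end{cases}
\]
On $\F_q^*$, a nontrivial additive character takes the value $1$ exactly
$q/p-1>0$ times, and each other $p$-th root of unity $q/p$ times. This gives
$\Delta$. Since $(q+1)/K>K^{-1/2}$, the rest follows from \eqref{dist} and
\eqref{crit}.
\end{proof}

\begin{theorem}\label{Th6}
Let $n=2m$, $m>1$, $\varepsilon=1$ and $\sigma=\id$. For $i\in\F_q^*$, let
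$D=V\setminus(D_{F,i}\cup\{0\})$ and $S=\{c:\mathrm{Tr}(ci)=0\}$. Then
$\C(D,\mathcal{G}_S)$ is an asymptotically optimal $(q^3/p+K,K)$ codebook with
$K=q^2-q$, $\Imax=1/(q-1)$ and
\[
\Delta=\tfrac qp\Bigl(K[0]+(q-1)[q]
+\bigl(\tfrac qp-1\bigr)\bigl(q[0]+K[q]\bigr)\Bigr).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{Le2} gives $|D_{F,i}|=|D_{F^*,i}|=q-1$, and hence $K$. For $c\in S$
we have $\lambda_c(i)=1$, so $R(\lambda_c,a)=\widehat{h\circ F}(a)-1$ with
$h=\lambda_c-\delta_i$. By Lemma~\ref{Le1}, with $t=F^*(a)$,
\[
R(\lambda_c,a)=\begin{cases}
-q\delta_i(t),&c=0,\ a\ne0,\\
q\bigl(\lambda_c(t)-\delta_i(t)-\delta_0(a)\bigr),&c\ne0.
\end{cases}
\]
The second expression vanishes at the $q$ points of $D_{F^*,i}\cup\{0\}$ and
has modulus $q$ elsewhere. This gives $\Delta$. Since $q/K>K^{-1/2}$ and
$K/N<p/q\le q^{-1/2}$, the rest follows from \eqref{dist} and \eqref{crit}.
\end{proof}

\section{Codebooks based on additive and multiplicative characters}

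\subsection{The third construction of codebooks}
Let $\ell=(q-1)/2$, and let $P$ be a permutation of $\{1,\dots,\ell\}$ fixing
$\ell$. For $1\le j\le\ell$, define
\[
g_j^\pm=\varphi_{P(j)}\ \text{ on }SQ,\qquad
g_j^\pm=\pm\varphi_j\ \text{ on }NSQ.
\]
The function $g_\ell^-$ equals $1$ on $\F_q^*$, and we set $g_\ell^-(0)=1$. The
other $q-2$ functions are given the value $0$ at $0$; they are the functions
$\theta_j$ and $\tau_j$ of \cite{WWFY}. Let $\mathcal{G}_P$ consist of all
$q-1$ functions, and put
\[
\Delta_0=(T-1)\bigl[\tfrac{q-1}{q}\sqrt v\bigr]+L\bigl[\tfrac1q\sqrt v\bigr],
\qquad \Delta_1=T[0]+L[\sqrt v].
\]
In the next two theorems, assume that $\sigma=\id$ or $P=\id$. The second
alternative covers the extension in the remark after \cite[Theorem 8]{WWFY}.

\begin{theorem}\label{Th7}
If $q>3$, then $\C(V,\mathcal{G}_P)$ is an asymptotically optimal $(qv,v)$
codebook with $\Imax=\sqrt v/L$. Its distribution is
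\begin{align*}
&2v(v-1)[0]+2v^2[v^{-1/2}]+4v(q-2)\bigl(T[0]+L[L^{-1/2}]\bigr)\\
&\qquad+v(q-2)\,[L^{-1}]\,\bigl(\Delta_0+(q-3)\Delta_1\bigr).
\end{align*}
\end{theorem}

\begin{theorem}\label{Th8}
$\C(V\setminus D_{F,0},\mathcal{G}_P)$ is an asymptotically optimal
$((q-1)v+L,L)$ codebook with $\Imax=\sqrt v/L$. Its distribution is
\eqref{dist} with $\Delta=(q-1)\bigl(\Delta_0+(q-2)\Delta_1\bigr)$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{Th7} and \ref{Th8}]
Let $g$ and $g'$ be two different members of the list $g_j^\pm$, and put
$h=g\overline{g'}$. Then $|h|=1-\delta_0$, and we claim that $\mu(h)=0$. If $g$
and $g'$ have the same index $j$, then $h=\eta$. Otherwise, on each of the
cosets $SQ$ and $NSQ$, the function $h$ agrees up to sign with some
$\varphi_1^k$, where $0<|k|<\ell$. Such a character is nontrivial on $SQ$, so
it sums to zero over each coset. This proves the claim.

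If $\sigma=\id$, then $Uh=h$. If $P=\id$, then $g_j^+=\varphi_j$ and
$g_j^-=\eta\varphi_j$ on $\F_q^*$, so $h$ is a nontrivial multiplicative
character and Lemma~\ref{Le3} applies. In either case $|Uh|=1-\delta_0$. By
Lemmas~\ref{Le1} and~\ref{Le2}, for both choices of $D$, the numbers
$|R(h,a)|=|\widehat{h\circ F}(a)|$ with $a\in V$ form the multiset $\Delta_1$.
The same lemmas show that the sums
\[
\sum_{F(x)\ne0}\chi_a(x)=\omega\bigl(1/q-\delta_0(F^*(a))\bigr),\qquad a\ne0,
\]
which arise for $g=g'$, have moduli forming $\Delta_0$. This gives $\Delta$ in
Theorem~\ref{Th8}.

In Theorem~\ref{Th7}, the set $\mathcal{E}_v$ and the vectors
$(v^{-1/2}\chi_a(x))_{x\in V}$ are two orthonormal bases, and they contribute
the first two terms. Each of the other $v(q-2)$ codewords has $T$ zero entries
and $L$ entries of modulus $L^{-1/2}$. Its amplitudes against the second basis
form $[(vL)^{-1/2}]\Delta_1=T[0]+L[L^{-1/2}]$ as well. This gives the third
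term, and the pairs among these codewords give the last.

In both theorems the largest amplitude is $\sqrt v/L$, because $L<v$.
Asymptotic optimality follows from \eqref{L} and \eqref{crit}.
\end{proof}

\subsection{The fourth and fifth constructions of codebooks}
Let $q\ge5$ and $K=qv$, with coordinates indexed by $(x,y)\in V\times\F_q$. The
codebooks $\C^{(2)}$ and $\C^{(3)}$ of \cite{WWFY} consist of $\mathcal{E}_K$
and the normalizations of the vectors
\[
\bigl(\varphi_j(yF(x))\lambda_c(y)\chi_a(x)\bigr)_{x,y}
\qquad\text{and}\qquad
\bigl(\varphi_i(y)\varphi_j((1-y)F(x))\chi_a(x)\bigr)_{x,y},
\]
respectively, where $0\le i,j\le q-2$, $c\in\F_q$ and $a\in V$. Theorems 9 and
10 of \cite{WWFY} assert that they are asymptotically optimal, with maximum
amplitudes
\begin{equation}\label{claimed}
\frac{\sqrt{qv}}{(q-1)L}\qquad\text{and}\qquad\frac{\sqrt{qv}}{(q-2)L}.
\end{equation}

\begin{proposition}\label{Pr1}
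For every $F\in\mathscr{F}$ with $q\ge5$,
\[
\Imax(\C^{(2)})\ge\frac1{q-1},\qquad\Imax(\C^{(3)})\ge\frac1{q-2}.
\]
These bounds exceed the respective values in \eqref{claimed}, and
$\Imax/\IW>\sqrt q$ for both codebooks.
\end{proposition}
\begin{proof}
In $\C^{(2)}$ take $(j,c,a)=(1,1,0)$ and $(1,0,0)$. Before normalization, both
vectors have entries of modulus $1$ at the $(q-1)L$ points with $yF(x)\ne0$,
and they vanish elsewhere. The inner product of the two codewords is therefore
\[
\frac{L}{(q-1)L}\sum_{y\ne0}\lambda_1(y)=-\frac1{q-1}.
\]
In $\C^{(3)}$ take $(i,j,a)=(2,1,0)$ and $(1,1,0)$. The common support now has
$(q-2)L$ points, and the inner product is
\[
\frac{L}{(q-2)L}\sum_{y\ne0,1}\varphi_1(y)=-\frac1{q-2}.
\]
Finally, $L>(q-2)\sqrt v>\sqrt{qv}$ by \eqref{L}, and
$\IW\le K^{-1/2}\le q^{-3/2}$.
\end{proof}

\begin{remark}
The two proofs in \cite{WWFY} treat $\varphi_j\overline{\varphi_j}$ as
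$\varphi_0$. For $j\ne0$ these functions differ at $0$, and this difference
produces the inner products above.
\end{remark}

The announced sizes $(N,K)$ can still be reached, by applying the standard
construction of Theorem~\ref{Th4} to $F(x)+y^2$.

\begin{theorem}\label{Th9}
Let $K=qv$, and let $N=q^2v$ or $N=(q^2-q+1)v$. Any $N$ of the $q^2v$ vectors
\[
K^{-1/2}\bigl(\lambda_c(F(x)+y^2)\chi_a(x)\lambda_b(y)\bigr)_{x,y},
\qquad a\in V,\ b,c\in\F_q,
\]
form an asymptotically optimal $(N,K)$ codebook with $\Imax=K^{-1/2}$. This is
smaller than both values in \eqref{claimed}.
\end{theorem}
\begin{proof}
For fixed $c$ the vectors form an orthonormal basis. For $c\ne0$, completing
the square and using \eqref{gauss} gives
\[
\Bigl|\sum_y\lambda_c(y^2)\lambda_b(y)\Bigr|
=\Bigl|\sum_t(1+\eta(t))\lambda_c(t)\Bigr|=\sqrt q.
\]
Together with \eqref{def}, this shows that two vectors from different bases
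have amplitude $\sqrt{qv}/K=K^{-1/2}$. Such a pair is present because $N>K$.
Asymptotic optimality follows from \eqref{crit}, and the comparison with
\eqref{claimed} from $(q-1)L<K$.
\end{proof}

\section{Conclusion}
The main theorem of \cite{WWFY} follows from the linear extension of the
dual-bent identity, a parity count and Parseval's identity. The argument works
for all $2\le|I|\le q-2$, and in this range the codebooks are asymptotically
optimal exactly when $|I|/q\to1/2$. The same linear extension gives Theorems
2--8 of \cite{WWFY} with their distributions. The remaining two constructions
are not asymptotically optimal, but mutually unbiased bases supply codebooks of
the same sizes that are.

\begin{thebibliography}{99}
\bibitem{Casazza} P. G. Casazza, A. Farzannia, J. I. Haas and T. T. Tran,
``Toward the classification of biangular harmonic frames,'' arXiv:1610.03142.
\bibitem{CMP} A. \c{C}e\c{s}melio\u{g}lu, W. Meidl and A. Pott, ``Vectorial
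bent functions and their duals,'' \emph{Linear Algebra Appl.}, vol. 548,
pp. 305--320, 2018.
\bibitem{DingFeng} C. Ding and T. Feng, ``Codebooks from almost difference
sets,'' \emph{Des. Codes Cryptogr.}, vol. 46, pp. 113--126, 2008.
\bibitem{DingYin} C. Ding and J. Yin, ``Signal sets from functions with optimum
nonlinearity,'' \emph{IEEE Trans. Commun.}, vol. 55, pp. 936--940, 2007.
\bibitem{GodsilRoy} C. Godsil and A. Roy, ``Equiangular lines, mutually
unbiased bases, and spin models,'' \emph{European J. Combin.}, vol. 30,
pp. 246--262, 2009.
\bibitem{HWL} Z. Heng, P. Wang and C. Li, ``Hybrid character sums from
vectorial dual-bent functions and asymptotically optimal complex codebooks with
small alphabet sizes,'' arXiv:2506.23198.
\bibitem{HXHJ} Z. Heng, C. Xie, J. Hu and X. Jing, ``A generic construction of
complex codebooks from functions over Abelian groups,'' arXiv:2611.25729.
\bibitem{HuWu} H. Hu and J. Wu, ``New constructions of codebooks nearly meeting
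the Welch bound with equality,'' \emph{IEEE Trans. Inf. Theory}, vol. 60,
pp. 1348--1355, 2014.
\bibitem{Lidl} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed.
Cambridge University Press, 1997.
\bibitem{Massey} J. L. Massey and T. Mittelholzer, ``Welch's bound and sequence
sets for code-division multiple-access systems,'' in \emph{Sequences II}.
Springer, 1993, pp. 63--78.
\bibitem{Menon} P. K. Menon, ``On difference sets whose parameters satisfy a
certain relation,'' \emph{Proc. Amer. Math. Soc.}, vol. 13, pp. 739--745, 1962.
\bibitem{WangFu} J. Wang and F.-W. Fu, ``New results on vectorial dual-bent
functions and partial difference sets,'' arXiv:2202.03817.
\bibitem{WFW} J. Wang, F.-W. Fu and Y. Wei, ``Bent partitions, vectorial
dual-bent functions and partial difference sets,'' arXiv:2301.00581.
\bibitem{WWFY} Y. Wei, J. Wang, F.-W. Fu and W. Yin, ``New families of
asymptotically optimal codebooks from vectorial dual-bent functions,''
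arXiv:2606.29950, June 2026.
\bibitem{Welch} L. R. Welch, ``Lower bounds on the maximum cross correlation of
signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, pp. 397--399, 1974.
\bibitem{Xia} P. Xia, S. Zhou and G. B. Giannakis, ``Achieving the Welch bound
with difference sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 51,
pp. 1900--1907, 2005.
\bibitem{XieHeng} C. Xie and Z. Heng, ``Construction of complex codebooks from
linear codes,'' arXiv:2612.16397.
\end{thebibliography}
\end{document}
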